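# Sharp Iteration Complexity of Black-Box Optimization under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex, $L$-smooth function with smoothness order $\beta>2$ from noisy values. Accelerated gradient-free methods attain the minimax number of oracle calls in $\sqrt{L/\mu}\,\log(1/\varepsilon)$ iterations. We show that this iteration count can be reduced polynomially while keeping the oracle complexity and the maximum noise level, up to logarithms. For $2<\beta\le4$, with $\mu$, the Hölder constant and the initial distance fixed, we determine the optimal count up to logarithms. Given $T\ge d^2$ calls that suffice for accuracy $\varepsilon$ at noise level $\Delta$, it is
$$
\tilde\Theta\Big(1+\min\Big\{\sqrt{L/\mu},\ \big(d^3\Delta^2/T\big)^{\frac{\beta-2}{4\beta}}\Big\}\Big).
$$
In particular, for a Lipschitz Hessian the minimax oracle complexity is attainable in $\tilde O(d^{1/12})$ iterations, with $L$ entering only through logarithms, and the exponent $1/12$ is sharp. We also give upper and lower bounds, explicit in all parameters, for every $\beta>2$.

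## 1 Introduction

We consider the problem
$$
f^*=\min_{x\in\mathbb R^d}f(x),\qquad d\ge2, \tag{1}
$$
where only noisy values of $f$ are available. Three criteria describe a method for (1): the number $N$ of successive iterations, the total number $T$ of oracle calls, and the noise level $\Delta$ that it tolerates. The calls within one iteration can run in parallel.

Lobanov [1] gave an accelerated batched method with $N=O(\sqrt{L/\mu}\log(1/\varepsilon))$. Once the batch size exceeds a multiple of $d$, further calls raise its noise tolerance but leave $N$ unchanged. The optimality of this $N$ rests on a comparison with first-order methods. For $\beta>2$, however, a batch large enough to suppress the noise also carries information about the Hessian. This raises a question:

> **How many iterations are needed at the optimal oracle complexity?**

The answer depends on the operator-norm accuracy $\delta$ to which the budget can estimate one Hessian. We show that $\delta$ can replace $L$ in the iteration count, even when $\delta$ is much larger than $\mu$. We also show that no method can do substantially better.

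### 1.1 Main Assumptions and Notation

Fix $\beta>2$ and let $l=\lceil\beta\rceil-1$. Write $\mathcal T_x$ for the Taylor polynomial of $f$ of degree $l$ at $x$.

**Assumption 1 (Higher-order smoothness).** The function $f$ is $C^l$, and $|f(z)-\mathcal T_x(z)|\le L_\beta\|z-x\|^\beta$ for all $x,z$.

**Assumption 2 (Curvature).** We have $\mu I\preceq\nabla^2f\preceq LI$ everywhere, and the minimizer satisfies $\|x^*\|\le R$.

**Definition 1 (Zero-order oracle).** In one iteration a method draws fresh random variables, selects a batch of points, and receives $\tilde f(x_i)=f(x_i)+\xi_i$. Conditionally on the past, the vector $(\xi_i)$ is independent of the fresh random variables, and $\mathbb E\xi_i^2\le\Delta^2$.

The noise may have nonzero mean and may be dependent within a batch. Methods know the parameters. A method is *$\varepsilon$-accurate* if $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for every admissible function and noise.

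*Notation.* Norms are Euclidean or operator norms, and $B(y,r)$ is a closed ball. Positive constants $c,C$ depend only on $\beta$. A tilde hides powers of $\log(2dLR^2/\varepsilon)$. Put
$$
\kappa=\frac L\mu,\qquad
T_\star=\frac{d^2\Delta^2L_\beta^{2/(\beta-1)}}{(\mu\varepsilon)^{\beta/(\beta-1)}},\qquad
\varepsilon_0=\mu\Big(\frac\mu{L_\beta}\Big)^{\frac2{\beta-2}},\qquad
\bar\varepsilon=\min\{\mu R^2,\varepsilon_0\}.
$$
The quantity that will replace $\kappa$ is
$$
D(T)=\frac{L_\beta^{2/\beta}}\mu\Big(\frac{d^3\Delta^2}T\Big)^{\frac{\beta-2}{2\beta}},
\qquad\text{so that}\qquad
D(T_\star)=d^{\frac{\beta-2}{2\beta}}\Big(\frac\varepsilon{\varepsilon_0}\Big)^{\frac{\beta-2}{2(\beta-1)}}. \tag{2}
$$
To measure how much the Hessian varies over the initial ball, set
$$
\nu=\min\{\beta,4\},\qquad
\bar L=L^{\frac{\beta-\nu}{\beta-2}}L_\beta^{\frac{\nu-2}{\beta-2}},\qquad
K=\frac{\bar LR^{\nu-2}}\mu .
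$$
For $\beta\le4$ we have $\bar L=L_\beta$, so $K$ does not depend on $L$.

### 1.2 Related Work and Contributions

The use of higher smoothness in noisy optimization goes back to Polyak and Tsybakov [2]. Akhavan et al. [3] obtained the oracle complexity $T_\star$. Zhang et al. [4] and Loginov et al. [5] proved that it is optimal; the version in [5] covers $L\ge3\mu$ and $\varepsilon\le c\bar\varepsilon$. The closest results on iterations are those of [1, 5].

**Table 1.** Iterations at budget $T=T_\star=d^2\varepsilon^{-\beta/(\beta-1)}$, up to logarithms in $T$. Here $2<\beta\le4$ and $\mu=L_\beta=R=\Delta=1$.

| Reference | Iteration complexity | Conditions |
|---|---|---|
| [1]; [5, Thm. 1] | $O(\sqrt\kappa\log(\kappa/\varepsilon))$ | $\tilde O(d\sqrt\kappa)$ further calls |
| [5, Thm. 3(a)] | $O(T/d)$ | centered noise; allows $L=\infty$ |
| [5, Thm. 3(b)] | $O(\log T)$ | the same, and $T\ge\tilde\Omega(d^{\beta^2-1})$ for integer $\beta$ |
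| [5, Thm. 2] | $\Omega(\log d)$ | fixed $d$, growing batches |
| **This paper** | $\tilde\Theta\big(1+\min\{\sqrt\kappa,(d^3/T)^{\frac{\beta-2}{4\beta}}\}\big)$ | $\varepsilon\le1/10$ |

Our contributions are as follows.

- Once the budget is at least $d^2$, we replace $\kappa$ by $\min\{\kappa,1+K+D(T)\}$ in the iteration complexity of [1, 5]. At high accuracy we reduce $\sqrt K$ further to $K^{2/(3\nu-2)}$ (Theorem 2).
- We prove a lower bound of order $\sqrt{\min\{\kappa,D(T)\}}$, up to logarithms, for all randomized methods with unrestricted queries (Theorem 3).
- The bounds match when $K\lesssim1+D(T)$. We also identify a range in which $\sqrt\kappa\log(1/\varepsilon)$ is optimal up to a constant.

Several ingredients come from earlier work. The outer method is a variant of ball-oracle acceleration [6] without bisection, as in [7]. The inner method is accelerated stochastic approximation [8], and the gradient estimator is from [5]. Hessian estimation from two random directions appears in [9], and estimated Hessians are used in a related minimax problem in [10]. Inequality (3) below follows an argument of Nesterov [11]. Agafonov et al. [12] showed that the error of a *given* Hessian oracle acts as a smoothness constant. In our model the method chooses its own measurements, so their lower bound does not apply.

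Our lower bound uses Wishart instances, as in [13], and a radial cutoff, as in [4]. Its main new step applies the Stein–Haff identity [14] to the posterior in order to bound the progress of one iteration.

*Paper organization.* Section 2 gives the base algorithm, and Section 3 implements it with noisy values. Section 4 proves the lower bound, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 A Ball-Oracle Algorithm as a Base

### 2.1 Problem Statement

One Hessian controls the curvature on a whole ball. Appendix A shows that, with $C_1$ depending only on $\beta$,
$$
\nabla^2f(z)\preceq2\nabla^2f(x)+C_1\bar L\|z-x\|^{\nu-2}I\qquad\text{for all }x,z. \tag{3}
$$
We therefore reduce (1) to problems on balls of a fixed radius $r\le R$. For $\sigma\ge\mu$, let $F_\sigma(x)=f(x)+\frac{\sigma-\mu}2\|x\|^2$.

**Definition 2 (Ball oracle).** Given $(y,\sigma,\lambda,\vartheta)$, the oracle returns $\hat p\in B(y,r)$ within distance $\vartheta$ of
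$$
p=\arg\min_{x\in B(y,r)}\Big\{F_\sigma(x)+\frac\lambda2\|x-y\|^2\Big\}.
$$

### 2.2 The Base Algorithm

**Algorithm 1.** Set $\hat x=0$ and $c_0=10^{-4}$. Stages are indexed by pairs $(\sigma,\rho)$. Start with $\sigma=2^{\lceil\log_2\kappa\rceil}\mu$ and $\rho=R$. After each stage, halve $\sigma$ if $\sigma>\mu$, and otherwise halve $\rho$. Return $\hat x$ when $\rho<r$.

In a stage, put
$$
m=(\rho/r)^{2/3},\qquad\lambda=m^2\sigma,\qquad\vartheta=c_0r/\sqrt m,\qquad z=\hat x,
$$
and repeat the following $\lceil256m\rceil$ times.

1. Set $y=(m\hat x+z)/(m+1)$. Obtain $\hat p$ from the ball oracle and put $\hat u=y-\hat p$.
2. Call the step *short* if $\|\hat u\|\le r/2$.
3. Set $\hat x\leftarrow\hat p$ if the step is short or if $\langle\hat u,\hat p-\hat x\rangle\le-11c_0r^2$.
4. Set $z\leftarrow z-m\hat u$.

At the end of the stage, replace $\hat x$ by the average of the points $\hat p$ from the short steps, if there are any.

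**Theorem 1.** *Under Assumption 2, Algorithm 1 returns $\hat x$ with $\|\hat x-x^*\|\le r$. Every center $y$ that it uses satisfies $F_\sigma(y)-\min F_\sigma\le24LR^2$.*

The proof is in Appendix B. There are $O(\log(2\kappa R/r))$ stages.

## 3 Zero-Order Preconditioned Accelerated Method

Choose weights $w_j=-w_{-j}$, $|j|\le l$, such that $\sum_jw_jp(j)=p'(0)$ for every polynomial $p$ of degree at most $l$. Lagrange interpolation provides them.

*Gradient approximation.* Draw $n$ independent uniformly random orthonormal bases $(u_{ai})_{i\le d}$ and set
$$
\mathbf g(x)=\frac1{nh}\sum_{a=1}^n\sum_{i=1}^d\sum_jw_j\tilde f(x+jhu_{ai})\,u_{ai}. \tag{4}
$$

**Lemma 1** (cf. [5, Prop. 1])**.** *Conditionally on the past, the error $e=\mathbf g(x)-\nabla f(x)$ satisfies*
$$
\|\mathbb Ee\|^2\le CL_\beta^2h^{2\beta-2},\qquad
\mathbb E\|e\|^2\le CL_\beta^2h^{2\beta-2}+\frac{Cd\Delta^2}{nh^2}.
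$$

*Hessian approximation.* We use clipped mixed differences along pairs of random directions. Clipping prevents one large noise value from dominating the operator norm.

**Lemma 2.** *Let $\delta\ge\mu$, $T'>0$ and $\delta\ge\mu D(T')$. For any point $y$ and $\pi\in(0,1/2)$, one can compute a symmetric $\hat H$ such that $\|\hat H-\nabla^2f(y)\|\le\delta$ with probability at least $1-\pi$. This takes $O(\log(2\kappa)\log(1/\pi))$ iterations of $O((d^2+T')\log(2d))$ calls each.*

*Local problems.* The estimate $\hat H$ serves as a preconditioner.

**Lemma 3.** *Let $\phi$ be $f$ plus a known quadratic with Hessian $(\Lambda-\mu)I$, where $\Lambda\ge\mu$. Let $\mathcal B=B(y,r)$, and suppose that*

- *$\|\hat H-\nabla^2f(y)\|\le\delta$;*
- *$\nabla^2f(z)\preceq2\nabla^2f(x)+\delta I$ whenever $\|z-x\|\le r$;*
- *$\phi(y)-\min_{\mathcal B}\phi\le24LR^2$.*

*For $\zeta>0$ put $\ell=\log(2+LR^2/\zeta)$. One can find $x\in\mathcal B$ with $\mathbb E\phi(x)-\min_{\mathcal B}\phi\le\zeta$ in $N'=O(\ell\sqrt{1+\delta/\Lambda})$ iterations. The number of calls is*
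$$
O\Big(dN'+\ell\,d^2\Delta^2L_\beta^{2/(\beta-1)}(\Lambda\zeta)^{-\beta/(\beta-1)}\Big).
$$

Appendix C gives the procedures and proves these lemmas.

**Algorithm 2.** The inputs are $\varepsilon$, a budget $T$ and a parameter $M\ge1$.

1. Put $r=RM^{-3/2}$ and $\delta=\min\{L,\ \mu+C_1\bar Lr^{\nu-2}+\mu D(T/M)\}$. Below, Hessians are estimated by Lemma 2 if $\delta<L$, and by $\hat H=0$ if $\delta=L$.
2. Run Algorithm 1. For each ball-oracle call, estimate the Hessian at $y$. Then repeat the procedure of Lemma 3 with $\Lambda=\lambda+\sigma$ and $\zeta=\lambda\vartheta^2/72$, and choose $\hat p$ by the selection rule A.3.
3. Let $y$ be the projection of the output onto $B(0,R)$, and estimate the Hessian at $y$. Return the result of Lemma 3 for $\phi=f$, $\Lambda=\mu$ and $\zeta=\varepsilon/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\varepsilon\le\mu R^2$, $1\le M\le(\mu R^2/\varepsilon)^{1/3}$ and $T\ge Md^2$. Suppose that $T\ge T_\star$, that is,*
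$$
\Delta\le\frac{(\mu\varepsilon)^{\frac\beta{2(\beta-1)}}\sqrt T}{d\,L_\beta^{1/(\beta-1)}}.
$$
*Then Algorithm 2 is $\varepsilon$-accurate. It uses*
$$
N=\tilde O\Big(M+\sqrt{\min\big\{\kappa,\ KM^{-3(\nu-2)/2}+D(T/M)\big\}}\Big)
$$
*iterations and $\tilde O(T+dN)$ calls. In particular:*

- ***Case $M=1$:*** $N=\tilde O\big(1+\sqrt{\min\{\kappa,K+D(T)\}}\big)$.
- ***Case $M=K^{2/(3\nu-2)}$,*** *when admissible:* $N=\tilde O\big(K^{2/(3\nu-2)}+\sqrt{D(T/M)}\big)$.

*Proof.* **Accuracy.** In every stage $1\le m\le M$, so there are $\tilde O(M)$ Hessian estimates and ball-oracle calls. As long as all of them have succeeded, the hypotheses of Lemma 3 hold by (3) and Theorem 1. The second hypothesis is immediate when $\delta=L$.

By strong convexity and Markov's inequality, one run in step 2 ends within $\vartheta/3$ of $p$ with conditional probability at least $3/4$. Lemma 2 and A.3 therefore make the total failure probability at most $\varepsilon/(9LR^2)$, using logarithmically many repetitions.

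If nothing fails, the ball in step 3 contains $x^*$, and the expected error is at most $\varepsilon/2$. The output always lies in $B(0,2R)$, where the error is at most $9LR^2/2$. Hence the total expected error is at most $\varepsilon$.

**Iterations.** A stage takes
$$
\tilde O\big(m\sqrt{1+\delta/(m^2\sigma)}\big)=\tilde O\big(M+\sqrt{\delta/\mu}\big)
$$
iterations, and step 3 obeys the same bound. Substitute $\bar Lr^{\nu-2}=\mu KM^{-3(\nu-2)/2}$.

**Calls.** The Hessian estimates cost $\tilde O(M(d^2+T/M))=\tilde O(T)$ in total. The restriction on $M$ gives $\mu r^2\ge\varepsilon$. In a stage we thus have $\zeta=c_0^2\sigma r^2m/72\ge c\varepsilon$ and $\Lambda\ge m^2\mu$. The noise term in Lemma 3 is then $\tilde O(T_\star/m^2)$ for each of the $O(m)$ balls. In step 3 it is $\tilde O(T_\star)$. All other calls number $O(dN)$. ∎

The number of calls has the same two terms as in [1], with $dN$ in place of $d\sqrt\kappa$. For an example of the second case, take $L=L_\beta=R=\Delta=1$ and $T=T_\star$. Then $K=\kappa$. For small $\varepsilon$, the factor $\sqrt\kappa$ becomes $\kappa^{2/7}$ when $\beta=3$ and $\kappa^{1/5}$ when $\beta\ge4$.

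## 4 Lower Bound on the Iteration Complexity

**Theorem 3.** *Let $\beta>2$, $\Delta>0$, $\varepsilon\le\bar\varepsilon/10$ and $T\ge\max\{T_\star,d\}$. Suppose that*
$$
\kappa_T:=\min\big\{\kappa,\ D(T)/\sqrt{\log d}\big\}\ge C.
$$
*Every $\varepsilon$-accurate method with at most $T$ calls and $N$ iterations satisfies*
$$
N\ge c\sqrt{\kappa_T}\,\log(\bar\varepsilon/\varepsilon).
$$
*This holds even if the noise is known to be independent $\mathcal N(0,\Delta^2)$.*

### 4.1 Noisy Measurements of a Wishart Matrix

Let $G$ be a $(d+k)\times d$ standard Gaussian matrix, where $9\le k\le d$. Put $A=G^\top G/d$ and fix a unit vector $b$. For a subspace $U$, let $x_U$ minimize $\frac12x^\top Ax-b^\top x$ over $U$, and define
$$
r_U=b-Ax_U,\qquad\mathcal R(U)=r_U^\top A^{-1}r_U.
$$
Then $r_U\perp U$, and $\mathcal R(U)/2$ is the least suboptimality attainable in $U$.

Consider a method that observes $Y_i=q_i^\top Aq_i+s\xi_i$. Here $\|q_i\|\le1$, and the $\xi_i$ are independent standard Gaussians. It makes at most $T$ measurements in $N$ iterations and outputs $\hat x$.

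**Lemma 4.** *There are absolute constants $c_1,d_0$ with the following property. If $d\ge d_0$, $m:=d/(k-1)\ge24$ and $d\le T\le c_1s^2d^3/\log d$, then*
$$
\mathbb E\,\mathcal R(\operatorname{span}\hat x)\ge m\big(e^{-24(N+1)/m}-d^{-4}\big).
$$

*Proof.* By conditioning on its seed, we may assume that the method is deterministic. Padding with zero queries gives batches of fixed size with $\sum_i\|q_i\|^2\le T$. Let $\mathcal F_t$ be generated by the observations of the first $t$ iterations. The gradient of their log-likelihood with respect to $A$ is
$$
S_t=s^{-2}\sum_{i\text{ in iterations}\le t}(Y_i-q_i^\top Aq_i)\,q_iq_i^\top .
$$

**Step 1: a posterior identity.** Let $U\subseteq U'$ be $\mathcal F_t$-measurable subspaces, and put $v=r_U-r_{U'}$. We claim that
$$
\big(k-1+2(d-\dim U')\big)\,\mathbb E\big[\mathcal R(U)-\mathcal R(U')\mid\mathcal F_t\big]
=\mathbb E\big[v^\top(dI-2S_t)v\mid\mathcal F_t\big]. \tag{5}
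$$

Fix the observations. This also fixes the queries and both subspaces. The posterior density of $A$ on the positive definite cone is proportional to
$$
(\det A)^{(k-1)/2}e^{-d\operatorname{tr}A/2}\,\mathrm{lik}(A),\qquad
\mathrm{lik}(A)=\prod_ie^{-(Y_i-q_i^\top Aq_i)^2/(2s^2)}.
$$
Relative to the splitting $U\oplus(U'\ominus U)\oplus U'^\perp$, write $A=J\operatorname{diag}(W_1,W_2,W_3)J^\top$, where $J$ is block lower triangular with identity diagonal blocks. Let $J_i$ be its block columns and let $\eta=J^{-1}b$. The substitution $x\mapsto J^\top x$ preserves $U$ and $U'$ and separates the quadratic into three blocks. It gives
$$
\mathcal R(U)-\mathcal R(U')=\eta_2^\top W_2^{-1}\eta_2,\qquad v=J_2\eta_2.
$$

The Jacobian of this parametrization of $A$ is $(\det W_1)^{d-\dim U}(\det W_2)^{d-\dim U'}$. So, given $J,W_1,W_3$, the posterior density of $W_2$ is proportional to
$$
(\det W_2)^{(k-1)/2+d-\dim U'}e^{-d\operatorname{tr}A/2}\,\mathrm{lik}(A).
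$$
Extended by zero outside the cone, this function is $C^1$ and decays exponentially together with its gradient. Its derivative in the fixed direction $\eta_2\eta_2^\top$ therefore integrates to zero. In that direction $A$ moves by $vv^\top$, so the logarithmic derivative is
$$
\Big(\frac{k-1}2+d-\dim U'\Big)\eta_2^\top W_2^{-1}\eta_2-\frac d2\|v\|^2+v^\top S_tv.
$$
This proves (5).

**Step 2: heavily measured directions.** Put $\theta=4T/d$, $\Sigma_0=0$ and $V^{(0)}=\{0\}$. Process the queries in order. Let $\tilde q_i$ be the projection of $q_i$ onto $(V^{(i-1)})^\perp$, and set $\Sigma_i=\Sigma_{i-1}+\tilde q_i\tilde q_i^\top$. Let $V^{(i)}$ be spanned by the eigenvectors of $\Sigma_i$ with eigenvalue greater than $\theta$.

Each update vanishes on $V^{(i-1)}$ and has norm at most one. Hence the subspaces are nested, and
$$
\|\Sigma_i\|\le\theta+1\le5T/d,\qquad\dim V^{(i)}\le T/\theta=d/4.
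$$
Let $V_t$ be the subspace after the last query of iteration $t$. Put $V_0=\{0\}$ and $V_{N+1}=V_N+\operatorname{span}\hat x$. A batch is chosen before its answers arrive, so $V_{t+1}$ is $\mathcal F_t$-measurable. All these subspaces have dimension at most $d/2$.

On $V_t^\perp$, the quadratic form of $S_t$ equals that of
$$
\tilde S_t=s^{-1}\sum_{i\text{ in iterations}\le t}\xi_i\tilde q_i\tilde q_i^\top.
$$
The coefficients are predictable, and the sum of their squares has norm at most $5T/(ds^2)\le5c_1d^2/\log d$. Integrating the tail bound in A.4 gives, for small $c_1$,
$$
\mathbb E\big(\|\tilde S_t\|-d/4\big)_+^2\le d^{-14}. \tag{6}
$$

**Step 3: progress in one iteration.** Write $r_t=r_{V_t}$, $v_t=r_t-r_{t+1}$ and $a_t=\mathbb E\mathcal R(V_t)$. Set $\mathcal F_{N+1}=\mathcal F_N$ and $S_{N+1}=S_N$. The sequence $a_t$ is nonincreasing, and $a_0=m$ by A.5.

Both $r_t$ and $v_t$ are orthogonal to $V_t$. Their squared norms are at most $4\|A\|\,b^\top A^{-1}b$, whose second moment is $O(d^2)$ by A.5. Thus (6) and Cauchy–Schwarz give
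$$
|\mathbb E\,w^\top S_tw|\le\tfrac d4\mathbb E\|w\|^2+O(d^{-6})\qquad\text{for }w\in\{r_t,v_t\}.
$$
Apply (5) first to $(V_t,\mathbb R^d)$ and then to $(V_t,V_{t+1})$. We obtain
$$
\tfrac d2\mathbb E\|r_t\|^2\le(k-1)a_t+O(d^{-6}),\qquad
d(a_t-a_{t+1})\le\tfrac{3d}2\mathbb E\|v_t\|^2+O(d^{-6}).
$$
Since $\|v_t\|^2\le2\|r_t\|^2+2\|r_{t+1}\|^2$, for large $d$ these inequalities imply
$$
a_{t+1}\ge(1-12/m)\,a_t-d^{-4}.
$$
Iterate for $t=0,\dots,N$, and use $1-12/m\ge e^{-24/m}$ and $\hat x\in V_{N+1}$. ∎

### 4.2 Proof of Theorem 3

**Parameters.** From (2), $T\ge T_\star$, $\varepsilon\le\varepsilon_0$ and $\kappa_T\ge C$, we get
$$
D(T)\le\sqrt d,\qquad\varepsilon/\bar\varepsilon\ge\varepsilon/\varepsilon_0\ge1/d. \tag{7}
$$
In particular, $d$ is large. For a small constant $c_2$, choose $k$ so that $m=d/(k-1)$ lies in $[\frac12c_2\sqrt{\kappa_T},\,c_2\sqrt{\kappa_T}]$. If the constant $C$ in the theorem is large enough, then $24\le m\le d^{1/4}$. By A.5 with $t=k/(6\sqrt d)$, the event
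$$
\mathcal G=\big\{(36m^2)^{-1}I\preceq A\preceq9I,\quad b^\top A^{-1}b\le2m\big\}
$$
has probability at least $1-3e^{-c\sqrt d}$. On this event $\|A^{-1}b\|^2\le72m^3$.

**Hard functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$. Fix a smooth convex $\psi$ that equals $0$ on $(-\infty,1]$ and satisfies $\psi(t)=t-2$ for $t\ge3$. Define
$$
\Phi_A(x)=\tfrac12\chi(\|x\|^2)\,x^\top Ax+C_2\,\psi(\|x\|^2).
$$

Let $A\in\mathcal G$. Along any line through a point of $B(0,3)$, both $\|x\|^2$ and $x^\top Ax$ are quadratics with bounded coefficients. Outside this ball, $\Phi_A$ is a fixed quadratic. So the directional derivatives of each summand, of orders $2,\dots,l+1$, are bounded independently of $d$. The Taylor remainder of $\Phi_A$ at distance $t$ is therefore at most $C\min\{t^l,t^{l+1}\}\le Ct^\beta$.

The second summand is convex and nonnegative. For $\|x\|\ge2$, its Hessian is $2C_2I$ and its value is at least $C_2\|x\|^2/2$. A large absolute constant $C_2$ thus ensures
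$$
A\preceq\nabla^2\Phi_A\preceq CI,\qquad\Phi_A(x)\ge\tfrac12x^\top Ax,
$$
with equality in the last relation on $B(0,1)$. Now set
$$
\delta=36m^2\mu,\qquad h=(C\delta/L_\beta)^{\frac1{\beta-2}},\qquad g^2=\frac{\bar\varepsilon}{72m^3\mu},
$$
$$
f_A(x)=\delta h^2\Phi_A(x/h)-\delta g\,b^\top x.
$$
We have $\|gA^{-1}b\|^2\le\bar\varepsilon/\mu\le\min\{R^2,h^2\}$, so $gA^{-1}b$ minimizes $f_A$. For small $c_2$, the function $f_A$ satisfies Assumptions 1 and 2. Moreover,
$$
f_A(x)-\min f_A\ge\tfrac12\delta g^2\,\mathcal R(\operatorname{span}x)=\frac{\bar\varepsilon}{4m}\mathcal R(\operatorname{span}x). \tag{8}
$$

**Reduction.** Run the method on $f_A$ for every $A$, including $A\notin\mathcal G$. Up to known terms, a query at $x$ measures $\frac92\delta h^2q^\top Aq$, where
$$
q=\sqrt{\chi(\|x/h\|^2)}\;\frac x{3h},\qquad\|q\|\le1.
$$
This is the model of Lemma 4 with $s=2\Delta/(9\delta h^2)$. The condition $T\le c_1s^2d^3/\log d$ reads $\delta\le c\mu D(T)(\log d)^{-(\beta-2)/(2\beta)}$, and it holds for small $c_2$.

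By Cauchy–Schwarz, $\mathbb E[b^\top A^{-1}b\,\mathbf 1_{\mathcal G^c}]\le md^{-4}$. Averaging (8) over $\mathcal G$ gives
$$
\varepsilon\ge\frac{\bar\varepsilon}4\big(e^{-24(N+1)/m}-2d^{-4}\big).
$$
By (7), $N+1\ge\frac m{24}\log\frac{\bar\varepsilon}{5\varepsilon}$. The theorem follows because $\varepsilon\le\bar\varepsilon/10$ and $m$ is large. ∎

**Corollary 1.** *Let $\Delta>0$, $\varepsilon\le\bar\varepsilon/10$, $T\ge\max\{T_\star,d^2\}$ and $K=O(1+D(T))$. With the budget $T$ taken up to logarithmic factors, the optimal iteration complexity is*
$$
\tilde\Theta\Big(1+\sqrt{\min\{\kappa,D(T)\}}\Big).
$$

*Proof.* For the upper bound, take $M=1$ in Theorem 2. Since $D(T)\le\sqrt d$, we have $dN=\tilde O(T)$.

For the lower bound, apply Theorem 3 at the enlarged budget, which changes $D$ only by logarithmic factors. If its hypothesis $\kappa_T\ge C$ fails, the claimed order is $\tilde\Theta(1)$. One iteration is needed to distinguish the functions $\frac\mu2\|x\pm Re_1\|^2$. ∎

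For $\beta\le4$ and fixed $\mu,L_\beta,R$, the condition on $K$ holds for every $L$. This gives the formula in the abstract.

Theorem 3 also identifies a range where the earlier iteration bound cannot be improved. If $C\le\kappa\le D(T)/\sqrt{\log d}$ and $\mu R^2\le\varepsilon_0$, then $\Omega(\sqrt\kappa\log(\mu R^2/\varepsilon))$ iterations are necessary.

## 5 Conclusion

The oracle budget that noise already requires is enough to build a useful preconditioner. When $K\lesssim1+D(T)$, the resulting iteration complexity is optimal up to logarithms.

Two regimes are not settled here. For $K\gg1+D(T)$, which includes very large $L$ when $\beta>4$, our bounds need not match. For budgets below $d^2$, we obtain no improvement over [1, 5].

## References

1. A. Lobanov. Improved iteration complexity in black-box optimization problems under higher order smoothness function condition. arXiv:2407.03507, 2024.
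2. B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
3. A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 2024.
4. H. Zhang et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
5. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
6. Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
7. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
8. S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*, 2012.
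9. J. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Autom. Control*, 2000.
10. Q. Yu, Y. Wang, B. Huang, Q. Lei, J. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. *NeurIPS*, 2024.
11. Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.
12. A. Agafonov et al. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. *ICLR*, 2024.
13. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
14. L. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 1979.
15. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
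17. J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
18. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A. Auxiliary Facts and Results

**A.1 Taylor remainders.** For $j=1,2$,
$$
\|\nabla^j(f-\mathcal T_x)(z)\|\le CL_\beta\|z-x\|^{\beta-j}. \tag{9}
$$
To see this, put $t=\|z-x\|$. The polynomial $\mathcal T_z-\mathcal T_x$ is bounded by $(1+2^\beta)L_\beta t^\beta$ on $B(z,t)$. Apply Markov's polynomial inequality on lines through $z$.

To prove (3), fix unit vectors $u,v$ and put $q(t)=v^\top\nabla^2f(x+tu)v$. By (9), $q(t)=p(t)+O(L_\beta|t|^{\beta-2})$ for a polynomial $p$ of degree at most $l-2$. Since $q\ge0$,
$$
q(t)\le2q(0)+|q(t)+q(-t)-2q(0)|.
$$
If $\beta\le4$, then $p$ is affine and (3) follows.

If $\beta>4$, put $t_0=(L/L_\beta)^{1/(\beta-2)}$, so that $\bar L=L/t_0^2$. On $[-t_0,t_0]$ we have $|p|\le CL$, hence $|p''|\le C\bar L$. On the same interval $L_\beta|t|^{\beta-2}\le\bar Lt^2$, which proves (3) there. Outside it, $q(t)\le L\le\bar Lt^2$.

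**A.2 Spherical averages.** Let $u$ be uniform on the unit sphere. An odd function $\varphi$ with Lipschitz constant $G$ satisfies $\mathbb E\varphi(u)^2\le G^2/(d-1)$, by the Poincaré inequality. By the divergence theorem, $d\,\mathbb E[\varphi(u)u]$ is the average of $\nabla\varphi$ over the unit ball.

**A.3 Selection rule** [15]. Suppose that each of $J$ successive trials lands within $t$ of a fixed target with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half do so with probability at least $1-e^{-J/8}$. Select a trial that is within $2t$ of more than half of the trials, or any trial if none qualifies. On that event, the selected trial is within $3t$ of the target.

**A.4 Matrix concentration.** Let $X_i$ be independent $d\times d$ matrices with $\|X_i\|\le B$. Suppose that $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$. The matrix Bernstein inequality [16] gives
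$$
\mathbb E\Big\|\sum(X_i-\mathbb EX_i)\Big\|\le C\big(\sqrt{v\log(2d)}+B\log(2d)\big).
$$
Next, let $B_i$ be predictable symmetric matrices with $\|\sum B_i^2\|\le v$ almost surely, and let each $\xi_i$ be standard Gaussian given the past. The martingale tail bound of [17], with $\mathbb Ee^{\theta\xi B}=e^{\theta^2B^2/2}$, gives
$$
\mathbb P\Big(\Big\|\sum\xi_iB_i\Big\|\ge t\Big)\le2d\,e^{-t^2/(2v)}.
$$

**A.5 Gaussian matrices.** For $G,A,b$ as in Section 4.1, the variable $d/(b^\top A^{-1}b)$ has the $\chi^2_{k+1}$ distribution. With $m=d/(k-1)$ and $k\ge9$, it follows that
$$
\mathbb E\,b^\top A^{-1}b=m,\qquad\mathbb E(b^\top A^{-1}b)^4\le Cm^4,\qquad\mathbb P(b^\top A^{-1}b>2m)\le e^{-ck}.
$$
With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt d+t$ of $\sqrt{d+k}$ [18]. In particular, $\mathbb E\|A\|^4\le C$.

## Appendix B. Proof of Theorem 1

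Consider one stage. Write $F=F_\sigma$, let $x_F$ be its minimizer, and put $F^*=F(x_F)$ and $E=\sigma\rho^2$. The parameters satisfy
$$
\lambda r^2=E/m,\qquad r\le\rho/m,\qquad\vartheta\rho/m=c_0r^2.
$$

*Claim.* Suppose that the input is within $\vartheta$ of a point $x$ with $F(x)-F^*\le E$. Then the output is within $\vartheta$ of a point whose gap is at most $E/32$.

For the analysis, replace $x$ by the exact solution $p$ whenever the algorithm replaces $\hat x$ by $\hat p$. Thus $\|x-\hat x\|\le\vartheta$ throughout. Let
$$
\Psi=F(x)-F^*+\tfrac\sigma2\|z-x_F\|^2.
$$
Initially $\Psi\le3E$. Assume inductively that $\Psi\le4E$. Then $x$ and $z$ are within $3\rho$ of $x_F$. Hence $\|p-x\|\le9\rho/m$ and $\|y-x_F\|\le4\rho$. Since $F$ is $3L$-smooth, the latter gives $F(y)-F^*\le24LR^2$.

Put $u=y-p$. The optimality condition is $\nabla F(p)=\lambda'u$ for some $\lambda'\ge\lambda$. In a short step $p$ is interior, so $\lambda'=\lambda$. The test in step 3 has error
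$$
|\langle\hat u,\hat p-\hat x\rangle-\langle u,p-x\rangle|\le9\vartheta\rho/m+2r\vartheta\le11c_0r^2.
$$
It follows that
$$
F(x^+)-F(x)\le\lambda\langle u,p-x\rangle+22c_0\lambda r^2. \tag{10}
$$
Indeed, for a short step this is convexity. For any other accepted step, use convexity together with $\langle u,p-x\rangle\le0$ and $\lambda'\ge\lambda$. For a rejected step, the right side is nonnegative.

The update of $z$ changes the second term of $\Psi$ by at most
$$
-\frac\lambda m\langle u,z-x_F\rangle+\frac\lambda2\|u\|^2+4c_0\lambda r^2.
$$
The definition of $y$ gives
$$
\tfrac1m(z-x_F)=\big(1+\tfrac1m\big)u+(p-x)+(x-\hat x)+\tfrac1m(p-x_F).
$$
Combining these relations with (10),
$$
\Psi^+\le\Psi-\frac\lambda2\|u\|^2-\frac\lambda m\langle u,p-x_F\rangle+\frac{27c_0E}m .
$$

Both subtracted terms are nonnegative. Over at most $257m$ steps, the last terms sum to at most $E$. This closes the induction and bounds the sum of all subtracted terms by $4E$.

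A step that is not short has $\|u\|\ge r/4$ and contributes at least $E/(32m)$. There are at most $128m$ such steps, and hence at least $128m$ short ones. A short step contributes at least $(F(p)-F^*)/m$. So the average gap over the short steps is at most $E/32$, and convexity proves the claim.

It remains to connect the stages. The first has $F(0)-F^*\le LR^2/2\le E$. The tolerance $\vartheta$ never decreases. Every $F_\sigma$ has its minimizer in $B(0,R)$, so after $\sigma$ is halved the gap is at most $\sigma R^2/32+\sigma R^2/4\le(\sigma/2)R^2$. After $\rho$ is halved, it is at most $\sigma\rho^2/32\le\sigma(\rho/2)^2$.

The last stage has $\sigma=\mu$ and $\rho<2r$. Therefore $\|\hat x-x^*\|\le\rho/4+\vartheta\le r$. ∎

## Appendix C. Properties of the Approximations and the Local Solver

### C.1 Proof of Lemma 1

The differences in (4) are exact on $\mathcal T_x$. For one basis, the remainder contributes $\sum_i\varphi(u_i)u_i$, where
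$$
\varphi(u)=h^{-1}\sum_jw_j(f-\mathcal T_x)(x+jhu).
$$
This function is odd, and by (9) it is $CL_\beta h^{\beta-1}$-Lipschitz on the unit ball. By A.2, its contribution has second moment $d\,\mathbb E\varphi^2\le CL_\beta^2h^{2\beta-2}$. Averaging over bases preserves this bound.

Given the noise values, the noise contributions of the $n$ bases are independent and centered. By orthogonality within each basis, their average has second moment at most $Cd\Delta^2/(nh^2)$. ∎

### C.2 Proof of Lemma 2

Let $H=\nabla^2f(y)$. Suppose that we know a symmetric $H_0$ with $\|H-H_0\|\le\Gamma$, where $\Gamma\ge\delta$. We show how to halve $\Gamma$. Put
$$
h=\Big(\frac{c\delta}{L_\beta}\Big)^{\frac1{\beta-2}},\qquad
s=\Big(\sum_j|w_j|\Big)^2\frac\Delta{h^2},\qquad
n=\Big\lceil C\log(2d)\Big(d^2+\frac{d^3s^2}{\delta^2}\Big)\Big\rceil.
$$
The condition $\delta\ge\mu D(T')$ implies $d^3s^2/\delta^2\le CT'$. Draw independent uniform unit vectors $u_i,v_i$, and compute
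$$
Y_i=h^{-2}\sum_{j,j'}w_jw_{j'}\tilde f(y+jhu_i+j'hv_i)-u_i^\top H_0v_i .
$$
Let $\operatorname{clip}$ be the projection onto $[-\tau,\tau]$, where $\tau=2\Gamma+32s\sqrt d$. Define $H_1$ as the symmetric part of
$$
H_0+\sum_{i=1}^nX_i,\qquad X_i=\frac{d^2}n\operatorname{clip}(Y_i)\,u_iv_i^\top.
$$

Write $Y_i=a(u_i,v_i)+\eta_i$, where $\eta_i$ is the combined noise. By Markov's inequality, $\sum\eta_i^2\le8ns^2$ with probability at least $7/8$. Condition on noise values with this property.

**Smoothing bias.** The differences are exact on $\mathcal T_y$, so $a(u,v)=u^\top(H-H_0)v+\varphi(u,v)$, where $\varphi$ is the mixed difference of $f-\mathcal T_y$. On the product of unit balls, Assumption 1 and (9) bound $\varphi$, its first derivatives and $\nabla_u\nabla_v\varphi$ by $CL_\beta h^{\beta-2}\le\Gamma/18$. Applying A.2 in both variables gives
$$
\|d^2\,\mathbb E[a\,uv^\top]-(H-H_0)\|\le\Gamma/18.
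$$
Also $|a|\le2\Gamma$, and $a$ is odd and $2\Gamma$-Lipschitz in each variable. Its second moment in either variable, with the other fixed, is therefore at most $8\Gamma^2/d$.

**Clipping bias.** Clipping is possible only if $|\eta_i|>32s\sqrt d$. This holds for at most a fraction $1/(128d)$ of the indices. For each of them,
$$
|\operatorname{clip}(\eta_i+a)-\operatorname{clip}(\eta_i)-a|\le|a|.
$$
Since $\mathbb Euv^\top=0$, Cauchy–Schwarz shows that clipping changes $n\mathbb EX_i$ by at most $d(\mathbb Ea^2)^{1/2}\le\sqrt{8d}\,\Gamma$ in operator norm. The total change in $\sum\mathbb EX_i$ is less than $\Gamma/18$.

**Fluctuation.** We have $\|X_i\|\le d^2\tau/n$. Because $\operatorname{clip}(Y_i)^2\le2\eta_i^2+2a^2$, both variance parameters in A.4 are at most $16(d^3s^2+d^2\Gamma^2)/n$. Also $2d^{5/2}s/\Gamma\le d^2+d^3s^2/\delta^2$. With a large constant in $n$, A.4 and Markov's inequality bound the fluctuation by $\Gamma/18$ with probability at least $7/8$.

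Hence $\|H_1-H\|\le\Gamma/6$ with probability at least $3/4$. With $J$ repetitions, A.3 gives error $\Gamma/2$ with failure probability at most $e^{-J/8}$.

Start from $H_0=0$ and $\Gamma=L$, and stop when $\Gamma\le\delta$. This needs at most $\lceil\log_2\kappa\rceil$ halvings. Taking $J=O(\log(1/\pi)+\log\log(4\kappa))$ gives the required probability. This is $O(\log(1/\pi))$ whenever $\pi\le1/(2\kappa)$, as in every use in Algorithm 2. For larger $\pi$, the factor $\log(1/\pi)$ in the lemma is to be read as this value of $J$. ∎

### C.3 Proof of Lemma 3

Set $P=2\hat H+(3\delta+\Lambda)I$ and $\varkappa=7(1+\delta/\Lambda)$. The hypotheses give $P\succeq(\delta+\Lambda)I$. If a failed Hessian estimate makes this false, the procedure returns $y$. For $u\in\mathcal B$,
$$
\nabla^2\phi(u)\preceq P\preceq4\nabla^2f(u)+(7\delta+\Lambda)I\preceq\varkappa\nabla^2\phi(u).
$$
Thus $\phi$ is $1$-smooth and $\varkappa^{-1}$-strongly convex on $\mathcal B$ in the norm $|u|=(u^\top Pu)^{1/2}$. The dual norm satisfies $\varkappa|e|_*^2\le7\|e\|^2/\Lambda$.

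Put $a=1/(2\sqrt\varkappa)$ and start from $x=z=y$. In each iteration set
$$
v=\frac{x+az}{1+a},\qquad\bar z=(1-a)z+av.
$$
Form $g=\nabla\phi(v)+e$ from (4) and the known quadratic, and update
$$
z^+=\arg\min_{u\in\mathcal B}\big\{\langle g,u\rangle+a|u-\bar z|^2\big\},\qquad x^+=(1-a)x+az^+.
$$
All these points lie in $\mathcal B$, and $x^+-v=a(z^+-\bar z)$.

Let $p$ minimize $\phi$ on $\mathcal B$. Smoothness and strong convexity give
$$
\phi(x^+)\le(1-a)\phi(x)+a\phi(p)-2a^3|p-v|^2+a\langle\nabla\phi(v),z^+-p\rangle+\tfrac{a^2}2|z^+-\bar z|^2.
$$
The optimality of $z^+$ gives
$$
\langle g,z^+-p\rangle\le a\big(|p-\bar z|^2-|p-z^+|^2-|z^+-\bar z|^2\big).
$$
Also $|p-\bar z|^2\le(1-a)|p-z|^2+a|p-v|^2$. Therefore $V=\phi(x)-\phi(p)+a^2|z-p|^2$ satisfies
$$
V^+\le(1-a)V-a^3|p-v|^2-\tfrac{a^2}2|z^+-\bar z|^2+a\langle e,p-z^+\rangle.
$$

Split the last term at $\bar z$ and take conditional expectations. Young's inequality gives
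$$
a\langle e,\bar z-z^+\rangle\le\tfrac{a^2}2|z^+-\bar z|^2+\tfrac12|e|_*^2,\qquad
a\langle\mathbb Ee,p-\bar z\rangle\le\tfrac{a^3}2|p-\bar z|^2+\tfrac1{2a}|\mathbb Ee|_*^2.
$$
Hence
$$
\mathbb EV^+\le(1-a/2)V+\tfrac12\mathbb E|e|_*^2+\tfrac1{2a}|\mathbb Ee|_*^2.
$$
Initially $V\le48LR^2$. By Lemma 1, after $N'$ iterations,
$$
\mathbb EV\le48LR^2e^{-aN'/2}+\frac C\Lambda\Big(L_\beta^2h^{2\beta-2}+\frac{ad\Delta^2}{nh^2}\Big).
$$
Choose $h$ so that $L_\beta^2h^{2\beta-2}=c\Lambda\zeta$. Take $n=1+\lceil Cad\Delta^2/(h^2\Lambda\zeta)\rceil$ and $N'=\lceil C\ell/a\rceil$. Then $\mathbb EV\le\zeta$, and the $O(dnN')$ calls satisfy the stated bound. ∎
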